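\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\oc{\overline{c}}
\def\ow{\overline{w}}
\newcommand{\AW}{{\rm(}$\mathbf{W^*}${\rm)}}
\newcommand{\AB}{{\rm(}$\mathbf{B}${\rm)}}
\newcommand{\AuB}{{\rm(}$\underline{\mathbf{B}}${\rm)}}

\title{Sharp Sample-Path Bounds for Markov Decision Processes with Bounded Costs under Sch\"al-Type Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the average-cost optimality theorem of Feinberg, Kasyanov, and Zadoianchuk remains true with probability one. It deals with Markov Decision Processes that satisfy their continuity assumption and their weak form of Sch\"al's boundedness assumption on relative values. One-step costs are bounded, and nothing is assumed about recurrence. There are three main results: (i) an iterated-logarithm upper bound for policies satisfying the optimality inequality, and an example, satisfying Sch\"al's original assumption, in which no policy improves this bound and every policy almost surely has the worst possible upper limit of average costs; (ii) for monotone weights between the logarithmic and the ordinary ones, a necessary and sufficient series test for guaranteed almost sure convergence of weighted average costs to the optimal value, which logarithmic averages pass and ordinary averages fail; and (iii) a strong law of large numbers for uncontrolled chains under Sch\"al's assumption, which is false under its weak form. Examples show that boundedness of the costs cannot be dropped.
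\end{abstract}

\section{Introduction}\label{s1}

This paper describes the almost sure behavior of costs in Markov Decision Processes (MDPs) under the conditions that Feinberg, Kasyanov, and Zadoianchuk~\cite{FKZ} used to obtain stationary average-cost optimal policies. These are the continuity Assumption~\AW\ and Assumption~\AuB, a weak form of Sch\"al's~\cite{Schal} Assumption~\AB\ that discounted relative values are bounded at each state. Except in Section~\ref{s8}, our results concern bounded one-step costs. The main ones are: (i) an almost sure upper bound for the policies constructed in \cite{FKZ} and a matching lower bound that holds for all policies in suitable MDPs (Theorems~\ref{t:upper} and~\ref{t:lower}); (ii) a characterization, within a natural class, of the averaging methods for which the former policies are always optimal with probability one (Theorems~\ref{t:test} and~\ref{t:const}); and (iii) a strong law of large numbers that separates Assumption~\AB\ from Assumption~\AuB\ (Theorem~\ref{t:slln} and Corollary~\ref{c:slln}).

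Average-cost optimality is a property of expectations. A policy is called sample-path optimal if the observed average costs converge almost surely to the optimal expected average cost $w^*$. If the optimality equation has a bounded solution, sample-path optimality follows from the strong law for martingales; see Mandl~\cite{Mandl} for finite models and the survey by Arapostathis et al.~\cite{Arap}.

For unbounded solutions, the results known to us use stability assumptions. Cavazos-Cadena and Fern\'andez-Gaucherand~\cite{CF} and Cavazos-Cadena et al.~\cite{CMS15} use Lyapunov functions on countable state spaces. Hern\'andez-Lerma et al.~\cite{HVC} use ergodicity conditions on Borel spaces. Lasserre~\cite{Las}, Vega-Amaya~\cite{Vega}, and Yu~\cite{Yu} combine strictly unbounded costs with positive Harris recurrence of an optimal policy. The closest earlier counterexample is due to Cavazos-Cadena et al.~\cite{CMS14}, who showed that a Lyapunov function does not guarantee a stationary policy that is optimal in a stronger sample-path sense. In that setting an optimal stationary policy still obeys the strong law, and what fails is its comparison with other policies.

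The theory of expected average costs does not need stability. Sch\"al~\cite{Schal} proved an optimality inequality for compact action sets under Assumption~\AB. Feinberg and Lewis~\cite{FL} treated inf-compact costs under an additional local boundedness condition. The paper \cite{FKZ} removed that condition and weakened \AB\ to \AuB. These assumptions provide neither an invariant probability nor second moments of the relative value function. We ask what they imply for sample paths.

For ordinary averages they imply no upper bound below the trivial one, $\oc=\sup c$. We construct a countable MDP with two actions and bounded costs that satisfies \AB\ and has $w^*<\oc$. Under every policy, including randomized and history-dependent ones, the upper limit of its observed average costs is almost surely $\oc$.

On the other hand, for bounded costs under \AW\ and \AuB, every stationary policy satisfying the optimality inequality is sample-path optimal for logarithmic averages, which give weight $1/t$ to the cost at time $t$. The transition between the two cases can be located exactly. If the weight is $t^{-1+\kappa/\log\log t}$ for large $t$, then the upper limit of weighted averages under such a policy is almost surely at most
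\[
e^{-\kappa}w^*+(1-e^{-\kappa})\,\oc .
\]
In the MDP just mentioned no policy does better, for any $\kappa\ge0$.

The same worst case occurs for an uncontrolled chain satisfying \AuB. It cannot occur for an uncontrolled chain satisfying \AB, because we prove that bounded costs of such a chain obey the ordinary strong law of large numbers. Thus the passage from \AB\ to \AuB, which preserves the existence of optimal policies, changes the behavior of sample paths. So does the removal of local boundedness; see Corollary~\ref{c:compact}.

Several ideas come from elsewhere. The search for critical weights between logarithmic and ordinary averages is modeled on almost sure central limit theory, where similar weights appear; see Berkes and Cs\'aki~\cite{BC} and H\"ormann~\cite{Hor}. Product supermartingales are standard in betting proofs of strong laws; see Shafer and Vovk~\cite{SV}. Ours has an extra factor that absorbs the unbounded relative value function. Long blocks of rewards and penalties are familiar from examples that separate discounting from averaging, such as those of Flynn~\cite{Flynn} and Lehrer and Sorin~\cite{LS}. The proof of Theorem~\ref{t:slln} combines a computation of the kind used in energy inequalities for potentials with the argument of Davenport, Erd\H{o}s, and LeVeque~\cite{DEL}.

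\section{Model Description}\label{s2}

We use the model of \cite{FKZ}. States and actions belong to Borel subsets $\X$ and $\A$ of Polish spaces. The sets $A(x)$ of available actions have a Borel graph ${\rm Gr}(A)$, which contains the graph of a Borel mapping from $\X$ to $\A$. Such mappings are called \textit{stationary policies}. The cost $c$ is a Borel function on ${\rm Gr}(A)$ that is bounded below, and $q(dy|x,a)$ is a Borel transition probability. An MDP is \textit{countable} if $\X$ is countable, $\A$ is finite, and both have discrete metrics. It is a \textit{Markov chain} if every $A(x)$ is a singleton.

A general policy $\pi$ may randomize and may depend on the history. Together with an initial state $x$, it defines a probability $P_x^\pi$ and an expectation $\E_x^\pi$ on trajectories $x_0,a_0,x_1,a_1,\ldots$. We omit these indices when they are clear. Let
\[
C_t=c(x_t,a_t),\qquad \cF_t=\sigma(x_0,a_0,\ldots,x_t,a_t),\qquad \oc=\sup c .
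\]
For $\alpha\in[0,1)$, the \textit{expected discounted} and \textit{expected average} costs are
\[
v_\alpha^\pi(x)=\E_x^\pi\sum_{t=0}^\infty\alpha^tC_t,\qquad
w^\pi(x)=\limsup_{N\to\infty}\frac1N\,\E_x^\pi\sum_{t=0}^{N-1}C_t .
\]
Their infima over all policies are $v_\alpha(x)$ and $w(x)$. We set
\begin{gather*}
w^*=\inf_{x\in\X}w(x),\qquad m_\alpha=\inf_{x\in\X}v_\alpha(x),\qquad u_\alpha(x)=v_\alpha(x)-m_\alpha,\\
\rho_\alpha=(1-\alpha)m_\alpha,\qquad \ow=\limsup_{\alpha\uparrow1}\rho_\alpha .
\end{gather*}

Let $\cD$ be the set of positive sequences $d=\{d_t\}_{t\ge1}$ such that $d_t$ is nonincreasing and $td_t$ is nondecreasing. For $d\in\cD$, define
\[
D_N=\sum_{t=1}^Nd_t,\qquad J_N^d=\frac1{D_N}\sum_{t=1}^Nd_tC_t,\qquad \ell_N=\frac{D_N}{Nd_N}.
\]
The two monotonicity conditions give $D_N\to\infty$ and $1\le\ell_N\le1+\log N$. The random variable $J_N^d$ is the \textit{weighted average cost}. The extreme cases are \textit{logarithmic averages}, $d_t=1/t$, and \textit{ordinary averages}, $d_t=1$. We write $J_N$ for the latter.

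\section{Assumptions and Auxiliary Results}\label{s3}

The first two assumptions below were introduced in \cite{FKZ}. The third is due to Sch\"al~\cite{Schal}.

\medskip
\textbf{Assumption \AW.} (i) The function $c$ is lower semi-continuous and bounded below. (ii) If $x_n\to x$ in $\X$, $a_n\in A(x_n)$, and $\sup_nc(x_n,a_n)<\infty$, then $\{a_n\}$ has a limit point in $A(x)$. (iii) The kernel $q$ is weakly continuous on ${\rm Gr}(A)$.

\medskip
\textbf{Assumption \AuB.} $w^*<\infty$, and $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$ for every $x\in\X$.

\medskip
\textbf{Assumption \AB.} $w^*<\infty$, and $\sup_{\alpha\in[0,1)}u_\alpha(x)<\infty$ for every $x\in\X$.

\medskip
Every countable MDP satisfies \AW, and \AB\ implies \AuB.

\begin{theorem}[{\cite[Theorems 3.1 and 5.2]{FKZ}}]\label{t:fkz}
Under Assumptions~\AW\ and \AuB, $w(x)=w^*=\ow$ for all $x\in\X$, and there are a stationary policy $\phi$ and a Borel function $u:\X\to[0,\infty)$ such that
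\begin{equation}\label{e:acoi}
w^*+u(x)\ge c(x,\phi(x))+\int_\X u(y)\,q(dy|x,\phi(x)),\qquad x\in\X .
\end{equation}
One can take $u(x)=\liminf_{\alpha\uparrow1,\,y\to x}u_\alpha(y)$. Inequality \eqref{e:acoi} implies $w^\phi(x)=w^*$ for all $x\in\X$.
\end{theorem}

We denote by $\F^*$ the set of stationary policies that satisfy \eqref{e:acoi} with some Borel function $u:\X\to[0,\infty)$.

Let $c$ be bounded, and let $Z_t^\alpha=\sum_{s\ge0}\alpha^sC_{t+s}$. Given $\cF_t$, the process from time $t$ on is generated by some policy started at $x_t$. Therefore, under every policy,
\begin{equation}\label{e:cond}
\E[Z_t^\alpha\,|\,\cF_t]\ge m_\alpha\quad\text{a.s.},\qquad t=0,1,\ldots .
\end{equation}
The next two lemmas are elementary, and we do not claim them as new.

\begin{lemma}\label{l:low}
If $c$ is bounded, then the following statements hold:

(i) $\rho_\alpha$ is nondecreasing in $\alpha$, and so $\rho_\alpha\to\ow$ as $\alpha\uparrow1$;

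(ii) $\liminf_{N\to\infty}J_N^d\ge\ow$ $P_x^\pi$-a.s.\ for all $d\in\cD$, all policies $\pi$, and all $x\in\X$.
\end{lemma}
\begin{proof} The proof is given in Appendix~\ref{app}. \end{proof}

\begin{lemma}\label{l:bc}
Let $\omega_k$ be independent random variables with values in $\{0,1\}$, and let $p_k=P(\omega_k=1)$ satisfy $\sum_kp_k=\infty$. Let $E_k\in\sigma(\omega_j:j<k)$ and $P(E_k)\to1$. Then almost surely infinitely many of the events $E_k\cap\{\omega_k=1\}$ occur.
\end{lemma}
\begin{proof}
For $K<\infty$, let $B=\{\sum_kp_k\mathbf 1_{E_k}\le K\}$. Then $\sum_kp_kP(E_k\cap B)\le K$, while $P(E_k\cap B)\to P(B)$. Hence $P(B)=0$, and $\sum_kp_k\mathbf 1_{E_k}=\infty$ a.s. L\'evy's conditional Borel--Cantelli lemma \cite[Section 12.15]{Wil} completes the proof.
\end{proof}

\section{Almost Sure Upper Bounds}\label{s4}

For an MDP with bounded costs and $\oc>w^*$, let
\[
Y_t=\frac{C_t-w^*}{\oc-w^*},\qquad b=\frac{w^*-\inf c}{\oc-w^*},\qquad
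H_n=\sup_{N\ge n}\sum_{t=n}^N\frac{Y_t}{t},\quad n\ge1 .
\]
Since $-b\le Y_t\le1$,
\begin{equation}\label{e:dyad}
H_n\le H_{2^k}+b,\qquad 2^k\le n<2^{k+1}.
\end{equation}
We call an interval $[n,N]$ \textit{expensive} if $C_t=\oc$ for $t=n,\ldots,N$. In this case $H_n\ge\log(N/n)$.

\begin{theorem}\label{t:upper}
Let $c$ be bounded, let Assumptions~\AW\ and \AuB\ hold, and let $\oc>w^*$. For every $\phi\in\F^*$ and $x\in\X$, the following statements hold:

{\rm(a)} there is $K<\infty$ such that $P_x^\phi(H_n>\lambda)\le Ke^{-\lambda}$ for all $n\ge1$ and all real $\lambda$;

{\rm(b)} if integers $L_k\ge2^k$ satisfy $\sum_k2^k/L_k<\infty$, then $P_x^\phi$-a.s.
\[
H_{2^k}-\log(L_k/2^k)\to-\infty ,
\]
and, in particular, only finitely many of the intervals $[2^k,L_k]$ are expensive;

{\rm(c)} $\displaystyle\limsup_{n\to\infty}\frac{H_n}{\log\log n}\le1$ $P_x^\phi$-a.s.
\end{theorem}

\begin{proof}
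(a) Let $U_t=u(x_t)/(\oc-w^*)\ge0$. Inequality \eqref{e:acoi} gives
\begin{equation}\label{e:drift}
Y_t+\E[U_{t+1}|\cF_t]\le U_t ,
\end{equation}
and so $\E U_t\le U_0+bt$. Fix $n\ge n_0:=\lceil2b\rceil+1$. For $t\ge n$, define
\[
W_t=\prod_{s=n}^{t-1}\Big(1+\frac{Y_s}s\Big),\qquad M_t=W_t\Big(1+\frac{U_t}t\Big).
\]
Each factor of $W_t$ is at least $1/2$. Since $Y_t\le1$, we have $(1+Y_t/t)/(t+1)\le1/t$. Together with \eqref{e:drift}, this yields
\begin{align*}
\E[M_{t+1}|\cF_t]&=W_t\Big(1+\frac{Y_t}t\Big)\Big(1+\frac{\E[U_{t+1}|\cF_t]}{t+1}\Big)\\
&\le W_t\Big(1+\frac{Y_t+\E[U_{t+1}|\cF_t]}t\Big)\le M_t .
\end{align*}
Thus $\{M_t\}_{t\ge n}$ is a nonnegative supermartingale, and $\E M_n\le1+b+U_0$.

For $y\ge-1/2$ we have $\log(1+y)\ge y-y^2$. Since $\sum_sY_s^2/s^2\le2(1+b)^2$,
\[
\log M_{N+1}\ge\log W_{N+1}\ge\sum_{t=n}^N\frac{Y_t}t-2(1+b)^2,\qquad N\ge n.
\]
The maximal inequality for nonnegative supermartingales gives
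\[
P(H_n>\lambda)\le(1+b+U_0)\,e^{2(1+b)^2}e^{-\lambda}.
\]
If $n<n_0$, then $H_n\le n_0+\max\{H_{n_0},0\}$, and it suffices to multiply the constant by $e^{n_0}$.

(b) For each integer $j$, statement (a) implies
\[
\sum_kP\big(H_{2^k}>\log(L_k/2^k)-j\big)\le Ke^j\sum_k2^k/L_k<\infty .
\]
Now apply the Borel--Cantelli lemma.

(c) Apply (b) with $L_k=\lceil k^{1+\varepsilon}2^k\rceil$, use \eqref{e:dyad}, and let $\varepsilon\downarrow0$.
\end{proof}

\section{Matching Lower Bounds}\label{s5}

In this section we show that the convergence of the series in Theorem~\ref{t:upper}(b) is necessary. This remains true under the stronger Assumption~\AB, even if all policies are allowed.

\begin{theorem}\label{t:lower}
Let $\theta\in(0,1]$, and let integers $L_k\ge2^k$ satisfy $\sum_k2^k/L_k=\infty$. There exist

{\rm(a)} a countable MDP with two actions that satisfies Assumption~\AB, and

{\rm(b)} a countable Markov chain that satisfies Assumption~\AuB,

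\noindent each with the following properties. Costs belong to $[-\theta,1]$, $\oc=1$, and $w^*=0$. For every policy $\pi$ and every initial state $x$, infinitely many of the intervals $[2^k,L_k]$ are expensive $P_x^\pi$-a.s.
\end{theorem}

We first describe a class of MDPs that contains both examples and establish its properties.

A \textit{contract} is a quadruple $(r,T,p,S)$, where $r\in(0,\theta]$, $p\in[0,1]$, and $T,S$ are positive integers. It begins with $T$ \textit{reward steps}, each with cost $-r$. With probability $p$ they are followed by $S$ \textit{penalty steps}, each with cost $1$. Then the contract ends.

The process passes through stages $k=2,3,\ldots$. Stage $k$ begins at a state $s_k$, where an action selects one of at most two contracts. When the contract ends, the process is at $s_{k+1}$. The first step of a contract is made at $s_k$, and each of its other $T-1+S$ possible steps is represented by a separate state with one action. Thus each stage has finitely many states.

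At every stage $k$ the \textit{regular contract} $(\delta_k,2^{k-2},p_k,L_k)$ is available, where
\begin{equation}\label{e:reg}
\delta_k\downarrow0,\qquad 0\le p_k\le\delta_k2^{k-2}/L_k,\qquad\sum_kp_k=\infty .
\end{equation}
In example (a), every stage also offers a \textit{special contract} $(r_k,T_k,1,S_k)$ with $r_k=\theta2^{-k}$. The regular contracts produce the expensive intervals. The special contracts serve to enforce Assumption~\AB: they make the discounted value smallest at a state that can be reached quickly.

Let $\Theta_k$ be the sum, over the stages $2,\ldots,k-1$, of the largest value of $T+S$ at each stage. The numbers $T_k$ will be chosen later. Given them, we define $S_k$ recursively by
\begin{equation}\label{e:S}
S_k=L_{k'},\qquad\text{where } k'=\min\{j\ge k:2^j\ge\Theta_k+T_k\}.
\end{equation}

\begin{lemma}\label{l:exp}
In every MDP of this class, for every policy and every initial state, almost surely infinitely many of the intervals $[2^k,L_k]$ are expensive.
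\end{lemma}
\begin{proof}
Realize the process with independent variables $\omega_k\in\{0,1\}$, $P(\omega_k=1)=p_k$, that are independent of the randomization used by the policy. If the regular contract is used at stage $k$, its penalty occurs exactly when $\omega_k=1$. Let
\[
E_k=\Big\{\sum_{j<k}\omega_jL_j\le2^{k-2}\Big\}.
\]
By \eqref{e:reg}, the expectation of this sum is at most $\sum_{j<k}\delta_j2^{j-2}=o(2^k)$. Hence $P(E_k)\to1$. By Lemma~\ref{l:bc}, it suffices to consider an outcome for which $E_k\cap\{\omega_k=1\}$ occurs infinitely often.

If the special contract is selected at stage $k$, then by \eqref{e:S} its penalty starts at a time in $[1,2^{k'}]$ and lasts $L_{k'}$ steps. So $[2^{k'},L_{k'}]$ is expensive. Since $k'\ge k$, this proves the claim if special contracts are selected infinitely often.

Otherwise there is a stage $m$, later than the initial one, from which on only regular contracts are used. If $k\ge m$ and $E_k\cap\{\omega_k=1\}$ occurs, then a penalty of length $L_k$ starts at a positive time that does not exceed
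\[
\Theta_m+\sum_{j=2}^k2^{j-2}+2^{k-2}\le\Theta_m+\tfrac34\,2^k .
\]
For large $k$ this is at most $2^k$, and so $[2^k,L_k]$ is expensive.
\end{proof}

We now estimate discounted values. Fix $\alpha\in[0,1)$. For a contract $(r,T,p,S)$ with random duration $\tau$, let
\[
g=r\,\frac{1-\alpha^T}{1-\alpha}-p\,\alpha^T\,\frac{1-\alpha^S}{1-\alpha},\qquad\beta=\E\alpha^\tau\le\alpha .
\]
Thus $-g$ is the expected discounted cost of the contract. Its \textit{rate} is
\[
\frac{(1-\alpha)g}{1-\beta}=\frac{g}{\E\sum_{t<\tau}\alpha^t}.
\]
The rate does not exceed $r$. For the regular contract at stage $k$, condition \eqref{e:reg} gives
\begin{equation}\label{e:gb}
g\ge\alpha^T(rT-pS)\ge0,\qquad 1-\beta\le(1-\alpha)\E\tau\le(1-\alpha)2^{k-1}.
\end{equation}
Let $G_k=-v_\alpha(s_k)$ and $\Gamma=-m_\alpha$. By the discounted optimality equation,
\begin{equation}\label{e:bell}
G_k=\max\{g+\beta G_{k+1}\},
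\end{equation}
where the maximum is taken over the contracts of stage $k$.

\begin{lemma}\label{l:val}
In every MDP of this class, the following statements hold:

(i) $G_k\ge0$ for all $k$, and $\Gamma=\sup_kG_k$;

(ii) if all contracts at stages $k,k+1,\ldots$ have rates at most $r$, then $(1-\alpha)G_k\le r$;

(iii) for every state $x$ there is a constant $K_x$, not depending on $\alpha$, such that
\[
u_\alpha(x)\le(\Gamma-G_k)+2^k(1-\alpha)G_k+K_x,\qquad k\ge2;
\]

(iv) $\ow=0$.
\end{lemma}
\begin{proof}
(i) By \eqref{e:gb}, using only regular contracts gives $G_k\ge0$. Hence $-v_\alpha(y)\le G_{k+1}$ for every penalty state $y$ of stage $k$. Consider a state $y\ne s_k$ of this stage at which $j$ reward steps of a contract $(r,T,p,S)$ remain. Then
\[
-v_\alpha(y)=\frac r{1-\alpha}+\alpha^j\Big(Q-\frac r{1-\alpha}\Big),
\]
where $Q\le G_{k+1}$ is the expected value of $-v_\alpha$ just after the reward steps. The right-hand side is monotone in $j$. It equals $Q$ for $j=0$, and it equals $g+\beta G_{k+1}\le G_k$ for $j=T$. Thus $-v_\alpha(y)\le\max\{G_k,G_{k+1}\}$.

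(ii) Let $\Delta_j=\max\{G_j-r/(1-\alpha),0\}$. For $j\ge k$, equation \eqref{e:bell} and the inequality $g\le r(1-\beta)/(1-\alpha)$ give $\Delta_j\le\alpha\Delta_{j+1}$. The sequence $\Delta_j$ is bounded, and so $\Delta_k=0$.

(iii) From a state $y$ of a stage earlier than $j$, every policy reaches $s_j$ within $\Theta_j$ steps. Since $|c|\le1$ and $(1-\alpha)|v_\alpha|\le1$,
\begin{equation}\label{e:near}
|v_\alpha(y)-v_\alpha(s_j)|\le2\Theta_j .
\end{equation}
Let $x$ belong to stage $j-1$. If $k<j$, then \eqref{e:near} gives $-v_\alpha(x)\ge G_k-4\Theta_j$. Let $k\ge j$, and let $\beta_i$ correspond to the regular contract at stage $i$. By \eqref{e:gb} and \eqref{e:bell},
\[
G_j\ge G_k\prod_{i=j}^{k-1}\beta_i\ge G_k\Big(1-\sum_{i=j}^{k-1}(1-\beta_i)\Big)\ge G_k-2^k(1-\alpha)G_k .
\]
Also $-v_\alpha(x)\ge G_j-2\Theta_j$. Since $u_\alpha(x)=\Gamma+v_\alpha(x)$, we can take $K_x=4\Theta_j$.

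(iv) By (i), (ii), and \eqref{e:near}, for every $j$,
\[
0\le(1-\alpha)\Gamma\le\max\{\delta_j,\theta2^{-j}\}+2(1-\alpha)\Theta_j .
\]
Let $\alpha\uparrow1$ and then $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
It suffices to choose the parameters so that \eqref{e:reg} and the required boundedness assumption hold. Then Theorem~\ref{t:fkz} and Lemma~\ref{l:val}(iv) give $w^*=0$, and Lemma~\ref{l:exp} gives the expensive intervals.

(a) Let
\[
\delta_k=\frac\theta{16}\Big(1+\sum_{j=2}^k\frac{2^j}{L_j}\Big)^{-1},\qquad p_k=\frac{\delta_k2^{k-2}}{L_k}.
\]
By the Abel--Dini theorem on divergent series, $\sum_kp_k=\infty$. So \eqref{e:reg} holds.

Let $\eta(\alpha)$ be the supremum of the rates of all regular contracts. Each regular contract satisfies $rT=pS$, and so its rate tends to $0$ as $\alpha\uparrow1$. The rate at stage $k$ is also at most $\delta_k$. Therefore $\eta(\alpha)\to0$ as $\alpha\uparrow1$, and $\eta(\alpha)\le r_2/4$ for all $\alpha$. Choose numbers $0=\alpha_2<\alpha_3<\cdots$ tending to $1$, and then positive integers $T_k$, such that
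\[
\eta(\alpha)\le r_k/4\quad\text{for }\alpha\in[\alpha_k,1),\qquad\qquad \alpha_{k+1}^{T_k}\le r_k/4 .
\]
Together with \eqref{e:S}, this defines the MDP.

Fix $\alpha\in[0,1)$, let $\gamma=(1-\alpha)\Gamma$, and find $k$ with $\alpha\in[\alpha_k,\alpha_{k+1})$. Selecting the special contract at $s_k$, and bounding all costs after its reward steps by $1$, we obtain
\[
\gamma\ge(1-\alpha)G_k\ge r_k(1-\alpha^{T_k})-\alpha^{T_k}\ge r_k/2\ge2\eta(\alpha).
\]
In particular, $\Gamma>0$. If $r_j\le\gamma/2$, then all contracts at stages $j,j+1,\ldots$ have rates at most $\gamma/2$, and Lemma~\ref{l:val}(ii) gives $G_j\le\Gamma/2$. Only finitely many other indices $j$ exist. Thus, by Lemma~\ref{l:val}(i), $\Gamma=G_j$ for some $j$ with $r_j>\gamma/2$. For this $j$,
\[
2^j(1-\alpha)G_j=2^j\gamma<2\theta\le2 .
\]
Lemma~\ref{l:val}(iii) yields $u_\alpha(x)\le2+K_x$. Hence Assumption~\AB\ holds.

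(b) Now only regular contracts are available. We define integers $2=k_1<k_2<\cdots$ recursively. For $k_i\le k<k_{i+1}$, let
\[
\delta_k=\theta2^{-k_i},\qquad
p_k=\begin{cases}0,&\text{if }k\le3k_i+2,\\ \delta_k2^{k-2}/L_k,&\text{if }k>3k_i+2,\end{cases}
\]
where $k_{i+1}$ is so large that the sum of these $p_k$ is at least $1$. Then \eqref{e:reg} holds.

Fix $i$, and let $k=k_i$ and $\alpha=1-4^{-k}$. By Lemma~\ref{l:val}(ii), $G_j\le\theta2^k$ for $j\ge k$. The stages $k,\ldots,3k+2$ last at least $8^k$ steps, each with cost $-\delta_k$, and $G_{3k+3}\ge0$. Hence
\[
G_k\ge\theta2^k\big(1-\alpha^{8^k}\big)\ge\theta2^k-2^ke^{-2^k}\ge\theta2^k-1 .
\]
Therefore $\Gamma\le G_j+1$ for some $j\le k$. For this $j$, equation \eqref{e:bell} gives $G_j\le\sum_{n=2}^{k-1}2^{n-2}+G_k\le2^{k+1}$, and so $2^j(1-\alpha)G_j\le2$. Lemma~\ref{l:val}(iii) yields $u_\alpha(x)\le3+K_x$. Since $1-4^{-k_i}\to1$, Assumption~\AuB\ holds.
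\end{proof}

\begin{corollary}\label{c:worst}
In both models of Theorem~\ref{t:lower} with $L_k=k2^k$, for every policy and every initial state,
\[
\limsup_{n\to\infty}\frac{H_n}{\log\log n}\ge1\qquad\text{and}\qquad\limsup_{N\to\infty}J_N=\oc=1>w^*=0\qquad\text{a.s.}
\]
In particular, Theorem~\ref{t:upper}(c) holds with equality in these models.
\end{corollary}
\begin{proof}
If $[2^k,k2^k]$ is expensive, then $H_{2^k}\ge\log k$ and $J_{k2^k}\ge1-2/k$.
\end{proof}

Compactness of the state space does not remove this effect.

\begin{corollary}\label{c:compact}
One state and one action can be added to the MDP of Theorem~\ref{t:lower}(a) so that $\X$ and ${\rm Gr}(A)$ are compact, Assumptions~\AW\ and \AB\ hold, $w^*=0$, and the process started at any of the original states is unchanged.
\end{corollary}
\begin{proof}
Take the one-point compactification of the state space, with new state $\infty$. Denote the original actions by $0$ and $1$, and let $A(\infty)=\{0,1,2\}$. All costs at $\infty$ are zero. Actions $0$ and $1$ keep the process at $\infty$, and action $2$ moves it to $s_2$.

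The set ${\rm Gr}(A)$ is compact. A sequence of original states tends to $\infty$ exactly when its stages tend to infinity. Since the stage never decreases, $q$ is weakly continuous. Since $\delta_k\to0$ and $r_k\to0$, the cost is lower semi-continuous. So \AW\ holds. Finally,
\[
v_\alpha(\infty)=\alpha v_\alpha(s_2)\in[v_\alpha(s_2),v_\alpha(s_2)+1].
\]
Hence $m_\alpha$ is unchanged, \AB\ holds, and $w^*=\ow=0$.
\end{proof}

Suppose, in contrast, that $\X$ is compact and $\sup_\alpha u_\alpha$ is locally bounded, as in the condition of Feinberg and Lewis~\cite{FL}. Then the function $u$ specified in Theorem~\ref{t:fkz} is bounded. For bounded costs, \eqref{e:acoi}, the martingale strong law, and Lemma~\ref{l:low}(ii) give $J_N\to w^*$ a.s.\ under the corresponding policy. Corollaries~\ref{c:worst} and~\ref{c:compact} show that this conclusion is lost when local boundedness is removed.

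\section{Weighted Average Costs}\label{s6}

By Lemma~\ref{l:low}(ii), under the assumptions of Theorem~\ref{t:upper} no policy has a lower limit of weighted average costs below $w^*$. The next theorem lists the weights for which convergence to $w^*$ can be guaranteed.

\begin{theorem}\label{t:test}
For $d\in\cD$, the following statements are equivalent:

{\rm(i)} $\displaystyle\sum_{k=1}^\infty\exp(-\varepsilon\ell_{2^k})<\infty$ for every $\varepsilon>0$;

{\rm(ii)} in every MDP with bounded costs that satisfies \AW\ and \AuB, $J_N^d\to w^*$ $P_x^\phi$-a.s.\ for all $\phi\in\F^*$ and $x\in\X$;

{\rm(iii)} in every countable MDP with two actions and bounded costs that satisfies \AB, $P_x^\pi(J_N^d\to w^*)>0$ for some policy $\pi$ and some $x\in\X$;

{\rm(iv)} in every countable Markov chain with bounded costs that satisfies \AuB, $P_x(J_N^d\to w^*)>0$ for some $x\in\X$.

\noindent In particular, these statements are true for logarithmic averages and false for ordinary averages.
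\end{theorem}

\begin{proof}
Let $h_0=0$ and $h_n=nd_n$. Then $h_n-h_{n-1}\ge0$, and for all real numbers $y_t$
\begin{equation}\label{e:abel}
\sum_{t=1}^Nd_ty_t=\sum_{n=1}^N(h_n-h_{n-1})\sum_{t=n}^N\frac{y_t}t .
\end{equation}

(i)$\to$(ii). By Lemma~\ref{l:low}(ii), it suffices to prove that $\limsup_NJ_N^d\le w^*$. This is obvious if $\oc=w^*$, so let $\oc>w^*$. Since $d_t$ is nonincreasing, $\ell_{2^k}\le2\ell_N$ for $2^k\le N<2^{k+1}$. In particular, (i) implies $\ell_N\to\infty$.

Fix $\varepsilon>0$. By Theorem~\ref{t:upper}(a),
\[
P\big(H_{2^j}>\varepsilon\ell_{2^k}+\varepsilon(k-j)\text{ for some }j=0,\ldots,k\big)\le\frac{K\exp(-\varepsilon\ell_{2^k})}{1-e^{-\varepsilon}} .
\]
By (i), almost surely these events occur for only finitely many $k$. If $n\le N$, $2^j\le n<2^{j+1}$, and $2^k\le N<2^{k+1}$, then
\[
k-j\le1+\log_2(N/n)\le1+2\sum_{t=n}^N\frac1t .
\]
In view of \eqref{e:dyad}, almost surely, for all large $N$ and all $n\le N$,
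\[
\sum_{t=n}^N\frac{Y_t}t\le H_n\le b+\varepsilon+2\varepsilon\ell_N+2\varepsilon\sum_{t=n}^N\frac1t .
\]
We apply \eqref{e:abel} with $y_t=Y_t$ and with $y_t=1$. Since $h_N\ell_N=D_N$,
\[
\frac1{D_N}\sum_{t=1}^Nd_tY_t\le\frac{b+\varepsilon}{\ell_N}+4\varepsilon .
\]
Letting $N\to\infty$ and then $\varepsilon\downarrow0$ proves (ii).

By Theorem~\ref{t:fkz}, statement (ii) implies (iii) and (iv).

It remains to show that (iii) and (iv) fail if (i) fails. Consider either model of Theorem~\ref{t:lower}, and let $\sigma_k=1-D_{2^k-1}/D_{L_k}$. If $[2^k,L_k]$ is expensive, then $J_{L_k}^d=\sigma_k+(1-\sigma_k)J_{2^k-1}^d$. By Lemma~\ref{l:low}(ii), for every policy and every initial state,
\begin{equation}\label{e:share}
\limsup_{N\to\infty}J_N^d\ge\liminf_{k\to\infty}\sigma_k\qquad\text{a.s.}
\end{equation}
Let the series in (i) diverge for some $\varepsilon>0$, and take $L_k=\lceil2^k\exp(\varepsilon\ell_{2^k})\rceil$. Then $\sum_k2^k/L_k=\infty$, and
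\[
D_{L_k}-D_{2^k-1}\ge h_{2^k}\sum_{t=2^k}^{L_k}\frac1t\ge\varepsilon h_{2^k}\ell_{2^k}\ge\varepsilon D_{2^k-1}.
\]
Thus $\sigma_k\ge\varepsilon/(1+\varepsilon)$. Since $w^*=0$, inequality \eqref{e:share} contradicts (iii) and (iv).
\end{proof}

For regular weights the worst-case loss can be computed exactly.

\begin{theorem}\label{t:const}
Let $d\in\cD$, and let the limit $\kappa=\lim_{n\to\infty}(\log\log n)/\ell_n\in[0,\infty]$ exist. If $c$ is bounded and Assumptions~\AW\ and \AuB\ hold, then for all $\phi\in\F^*$ and $x\in\X$
\begin{equation}\label{e:const}
\limsup_{N\to\infty}J_N^d\le e^{-\kappa}w^*+(1-e^{-\kappa})\,\oc\qquad P_x^\phi\text{-a.s.}
\end{equation}
In the two models of Corollary~\ref{c:worst}, which do not depend on $d$, the opposite inequality holds almost surely for every policy and every initial state.
\end{theorem}

\begin{proof}
Let integers $N'\le N$ vary so that $N\to\infty$ and $\log(N/N')/\log\log N\to s\in(0,\infty)$. Then $\log\log t/\log\log N\to1$ uniformly in $t\in[N',N]$. Since $D_{t-1}/D_t=1-1/(t\ell_t)$ and $\ell_t\ge1$,
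\begin{equation}\label{e:ratio}
\log\frac{D_N}{D_{N'-1}}=(1+o(1))\sum_{t=N'}^N\frac1{t\ell_t}\to s\kappa .
\end{equation}
With $N'=2^k$ and $N=k2^k$, this gives $\sigma_k\to1-e^{-\kappa}$. The last statement of the theorem now follows from \eqref{e:share}.

Inequality \eqref{e:const} is trivial if $\kappa=\infty$ or $\oc=w^*$. Otherwise, fix $\varepsilon>0$ and let $N'=\lfloor N/(\log N)^{1+\varepsilon}\rfloor$. By Theorem~\ref{t:upper}(a,c), almost surely for all large $N$,
\[
\max_{n\le N}H_n\le(1+\varepsilon)\log\log N\le\sum_{t=N'}^N\frac1t .
\]
Since also $Y_t\le1$, for all $n\le N$
\[
\sum_{t=n}^N\frac{Y_t}t\le\sum_{t=n}^N\frac{\mathbf 1\{t\ge N'\}}t .
\]
By \eqref{e:abel}, $\sum_{t=1}^Nd_tY_t\le D_N-D_{N'-1}$. By \eqref{e:ratio}, the upper limit of $D_N^{-1}\sum_{t=1}^Nd_tY_t$ is at most $1-e^{-(1+\varepsilon)\kappa}$. Let $\varepsilon\downarrow0$.
\end{proof}

All values of $\kappa$ occur. Logarithmic averages have $\kappa=0$, and the weights $t^{-a}$ with $a\in[0,1)$ have $\kappa=\infty$. For $\kappa\in(0,\infty)$, take a large $t_0$, let $d_t=t^{-1+\kappa/\log\log t}$ for $t\ge t_0$, and let $d_t=d_{t_0}$ for $t<t_0$. Then $d\in\cD$, and l'H\^opital's rule gives $D_n\sim nd_n(\log\log n)/\kappa$.

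\section{A Strong Law of Large Numbers}\label{s7}

The example in Theorem~\ref{t:lower}(a) uses a choice of actions, and the example in Theorem~\ref{t:lower}(b) uses the weaker Assumption~\AuB. In this section we show that at least one of these features is needed. No continuity assumptions are made.

\begin{theorem}\label{t:slln}
Let $c$ be bounded. If a policy $\pi$ and a state $x$ satisfy
\begin{equation}\label{e:int}
\int_0^1\big(v_\alpha^\pi(x)-m_\alpha\big)\,d\alpha<\infty,
\end{equation}
then $J_N\to w^*$ $P_x^\pi$-a.s.
\end{theorem}

The proof is based on the following estimate for the Abel means $R_\alpha=(1-\alpha)\sum_{t\ge0}\alpha^tC_t$.

\begin{lemma}\label{l:energy}
If $0\le c\le1$, then for every policy $\pi$ and every $x\in\X$
\[
\E_x^\pi\int_0^1\frac{(R_\alpha-\rho_\alpha)^2}{1-\alpha}\,d\alpha\le2+2\int_0^1\big(v_\alpha^\pi(x)-m_\alpha\big)\,d\alpha .
\]
\end{lemma}
\begin{proof}
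Fix $\alpha\in(0,1)$, and let $\zeta_t=Z_t^\alpha-m_\alpha=\sum_{s\ge0}\alpha^s(C_{t+s}-\rho_\alpha)$. Squaring the identity $\alpha\zeta_{t+1}=\zeta_t-(C_t-\rho_\alpha)$ gives
\[
\zeta_t^2\le\alpha^2\zeta_{t+1}^2+2(C_t-\rho_\alpha)\zeta_t .
\]
The variable $C_t-\rho_\alpha$ is $\cF_t$-measurable and does not exceed $1$. By \eqref{e:cond}, $\E[\zeta_t|\cF_t]\ge0$. Hence $\E\zeta_t^2\le\alpha\E\zeta_{t+1}^2+2\E\zeta_t$. The variables $\zeta_t$ are uniformly bounded, and so iteration yields
\[
\E\zeta_0^2\le2\sum_{t\ge0}\alpha^t\E\zeta_t=2\sum_{n\ge0}(n+1)\alpha^n(\E C_n-\rho_\alpha).
\]
Let $f(\alpha)=(1-\alpha)v_\alpha^\pi(x)\in[0,1]$. Then
\[
\sum_{n\ge0}(n+1)\alpha^n\E C_n=\frac{d}{d\alpha}\,\frac{\alpha f(\alpha)}{1-\alpha}=\frac{f(\alpha)}{(1-\alpha)^2}+\frac{\alpha f'(\alpha)}{1-\alpha}.
\]
Since $R_\alpha-\rho_\alpha=(1-\alpha)\zeta_0$, we obtain
\[
\frac{\E(R_\alpha-\rho_\alpha)^2}{1-\alpha}\le2\big(v_\alpha^\pi(x)-m_\alpha\big)+2\alpha f'(\alpha).
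\]
For $\beta<1$, we have $\int_0^\beta\alpha f'(\alpha)\,d\alpha=\beta f(\beta)-\int_0^\beta f(\alpha)\,d\alpha\le1$. Integrate over $(0,\beta)$ and let $\beta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:slln}]
After an increasing affine change of costs, we may assume that $0\le c\le1$. Substitute $\alpha=1-e^{-s}$. By Lemma~\ref{l:energy},
\begin{equation}\label{e:fin}
\int_0^\infty(R_\alpha-\rho_\alpha)^2\,ds<\infty\qquad\text{a.s.}
\end{equation}
The derivative
\[
\frac{dR_\alpha}{ds}=(1-\alpha)^2\sum_{t\ge1}t\alpha^{t-1}C_t-R_\alpha
\]
is a difference of two numbers from $[0,1]$. By Lemma~\ref{l:low}(i), $\rho_\alpha\to\ow$. Suppose that $|R_\alpha-\ow|\ge3\varepsilon>0$ for arbitrarily large $s$. Then $|R_\alpha-\rho_\alpha|\ge\varepsilon$ on infinitely many disjoint $s$-intervals of length $\varepsilon$, and the integral in \eqref{e:fin} diverges. Thus $R_\alpha\to\ow$ a.s.

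By the Hardy--Littlewood theorem \cite[p.~226]{Tit}, convergence of the Abel means of a nonnegative sequence implies convergence of its arithmetic means to the same limit. So $J_N\to\ow$ a.s. Bounded convergence gives $w^*\le w^\pi(x)=\ow$. Lemma~\ref{l:low}(ii) and Fatou's lemma give $w^*\ge\ow$.
\end{proof}

\begin{corollary}\label{c:slln}
Let $c$ be bounded and let Assumption~\AB\ hold. If $v_\alpha^\pi(x)=v_\alpha(x)$ for all $\alpha$ close to $1$, then $J_N\to w^*$ $P_x^\pi$-a.s. In particular, for a Markov chain with bounded costs that satisfies \AB, $J_N\to w^*$ almost surely from every initial state. Both statements become false if \AB\ is replaced with \AuB.
\end{corollary}
\begin{proof}
The integrand in \eqref{e:int} equals $u_\alpha(x)$ near $1$, and so it is bounded on $[0,1)$. The last statement follows from Corollary~\ref{c:worst} applied to the chain of Theorem~\ref{t:lower}(b).
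\end{proof}

\section{Examples with Unbounded Costs}\label{s8}

Theorem~\ref{t:fkz} allows unbounded costs. The first example, a standard sequence of independent random variables written as a chain, shows that for such costs no weights from $\cD$ guarantee convergence.

\begin{example}
Let $z_t=(t+16)\log(t+16)\log\log(t+16)$. The states are the pairs $(t,z)$ with $t=0,1,\ldots$ and $z\in\{0,z_t\}$. The cost at $(t,z)$ is $z$. The next state is $(t+1,z_{t+1})$ with probability $1/z_{t+1}$, and $(t+1,0)$ otherwise. Then $v_\alpha(t,z)=z+\alpha/(1-\alpha)$, $u_\alpha(t,z)=z$, and $w^*=1$. So \AW\ and \AB\ hold.

Start the chain at $(0,0)$. Since $\sum_t1/z_t=\infty$, almost surely $C_N=z_N$ infinitely often. For such $N$ and every $d\in\cD$,
\[
J_N^d\ge\frac{z_N}{N\ell_N}\ge\frac{z_N}{N(1+\log N)}.
\]
Hence $\limsup_NJ_N^d=\infty$ a.s.
\end{example}

The second example shows that no moment condition on the costs can replace boundedness in Corollary~\ref{c:slln}.

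\begin{example}
Let $\psi:[0,\infty)\to[1,\infty)$ be any nondecreasing function. We construct a countable chain with nonnegative costs that satisfies \AB\ and for which, from some initial state,
\[
\sup_t\E\psi(C_t)<\infty\qquad\text{and}\qquad\limsup_{N\to\infty}J_N=\infty\quad\text{a.s.}
\]

Divide the indices $l=1,2,\ldots$ into consecutive groups. Group $i$ has $\nu_i=\lceil\psi(1+i\lceil e^{i2^i}\rceil)\rceil$ elements, and for $l$ in this group
\[
\mu_l=i,\qquad n_l=\lceil e^{i2^i}\rceil,\qquad\eta_l=2^{-i}/\nu_i .
\]
Let $B_1=1$ and $B_{l+1}=n_lB_l$. The \textit{blocks} $[jB_l,(j+1)B_l)$, where $l\ge1$ and $1\le j<n_l$, partition the positive integers. The sequence $e_t=\sum_{l:B_l\le t}\eta_l$ is nondecreasing, starts at $e_0=0$, and tends to $1$. Take independent variables $\omega_{l,j}\in\{0,1\}$ with means $\eta_l/(j\mu_l)$. Let $C_0=0$, and let
\[
C_t=e_t-\eta_l+j\mu_l\omega_{l,j},\qquad t\in[jB_l,(j+1)B_l).
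\]
These are the costs of a Markov chain with initial state $0$, whose state at time $t\ge1$ is $(t,\omega_{l,j})$. We have $\E C_t=e_t$, and so $w^*\le1$.

Start the chain at a state $(t,\omega)$ of block $(l,j)$. The expected cost $s$ steps later is at least $e_s$. Indeed, if $t+s$ is in the same block, then $s<B_l$ and $e_s\le e_t-\eta_l$. Otherwise this expected cost is $e_{t+s}\ge e_s$. Therefore $m_\alpha=v_\alpha(0)=\sum_s\alpha^se_s$, and
\[
u_\alpha(t,\omega)\le j\mu_lB_l+\sum_{s\ge0}(e_{t+s}-e_s)\le j\mu_lB_l+t .
\]
Thus Assumption~\AB\ holds.

For the initial state $0$,
\[
\E\psi(C_t)\le\psi(1)+\eta_l\psi(1+n_l\mu_l)\le\psi(1)+1 .
\]
The sum of the means of $\omega_{l,j}$ over group $i$ is at least $2^{-i}i^{-1}\log\lceil e^{i2^i}\rceil\ge1$. So almost surely $\omega_{l,j}=1$ for infinitely many blocks. At the end of such a block $J_N\ge\mu_l/2$, and $\mu_l\to\infty$.
\end{example}

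\appendix
\section{Proof of Lemma~\ref{l:low}}\label{app}

\begin{proof}
(i) Let $\alpha<\beta<1$. Since $C_t=Z_t^\alpha-\alpha Z_{t+1}^\alpha$, we have the resolvent identity
\[
\sum_{t\ge0}\beta^tC_t=Z_0^\alpha+(\beta-\alpha)\sum_{t\ge0}\beta^tZ_{t+1}^\alpha .
\]
By \eqref{e:cond}, $v_\beta^\pi(x)\ge m_\alpha(1-\alpha)/(1-\beta)$ for all $\pi$ and $x$. Hence $\rho_\beta\ge\rho_\alpha$.

(ii) We use the usual martingale argument; cf.\ Mandl~\cite{Mandl}. For a fixed $\alpha$, the variables $V_t=\E[Z_t^\alpha|\cF_t]$ are uniformly bounded, and
\[
C_t=(1-\alpha)V_t+\alpha(V_t-V_{t+1})+\alpha\big(V_{t+1}-\E[V_{t+1}|\cF_t]\big).
\]
By \eqref{e:cond}, the first term is at least $\rho_\alpha$. The second terms telescope. The third terms are bounded martingale differences, whose averages tend to zero a.s. Thus $\liminf_NJ_N\ge\rho_\alpha$ a.s. Letting $\alpha\uparrow1$ along a sequence gives $\liminf_NJ_N\ge\ow$ a.s.

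For $d\in\cD$, summation by parts gives
\[
J_N^d=\sum_{n=1}^{N-1}\frac{n(d_n-d_{n+1})}{D_N}\,J_n+\frac{Nd_N}{D_N}\,J_N .
\]
This is a convex combination of $J_1,\ldots,J_N$, in which the coefficient of each fixed $J_n$ tends to zero. Hence $\liminf_NJ_N^d\ge\liminf_NJ_N$.
\end{proof}

\end{document}
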